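# On the worst-case slowdown of the Kaczmarz method with oblique projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A step of the Kaczmarz method with oblique projection (KO) reduces the error at least as much as a Kaczmarz step from the same point. In this paper, we determine how much slower KO can nevertheless be on the same system, with the same row order. For slowly converging $m\times n$ systems with $n\ge3$, the worst ratio of the asymptotic iteration counts is at most $(n-2)\cot^2(\pi/m)$. This bound is exact for $n=3$, asymptotically exact for odd $n=o(m)$, and sharp up to an absolute constant for all $m\ge n$. On square systems the slowdown is therefore of order $m^3$. We also find the exact worst-case convergence factor of KO for $m\ge7$. It is $(\kappa^2-\tan^2\frac\pi m)/(\kappa^2+\tan^2\frac\pi m)$ per step, where $\kappa$ is the scaled condition number of the row-normalized matrix. The extremal systems have nearly parallel consecutive rows, which is the case KO was designed for.

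## 1. Introduction

Let
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad m\ge n\ge3, \tag{1.1}$$
be a consistent linear system with rows $a_1^T,\dots,a_m^T$. The Kaczmarz (K) method [1] projects the iterate onto the hyperplanes $\langle a_j,x\rangle=b_j$ in cyclic order. Li, Wang, Bao and Liu [2] introduced the Kaczmarz method with oblique projection (KO), which moves to the next hyperplane without leaving the previous one. They proved that KO converges, but gave no rate.

They also observed that a KO step lowers the squared error by $1/\sin^2\vartheta$ times as much as a K step from the same point, where $\vartheta$ is the angle between the two rows. From this they concluded that KO is the faster method [2, Remark 1]. However, the two methods do not visit the same points. This leads to our question: *can KO be slower than K on the same system, and by how much?*

Related work does not answer it. Two-row projections with random or greedy selection are studied in [3, 4, 5, 6]. Those analyses bound the progress of a single step, and do not apply to the cyclic rule. Bounds for cyclic projections are given in [7, 8], and recently for the K method in [9]. Cyclic order can be slower than random order by a factor of order $m^2$, and this order is sharp [10, 11]. There the projections are fixed and their order changes, whereas here the order is fixed and every projection is made stronger. KO can also be viewed as a multiplicative Schwarz method with overlap, for which comparison theorems are known under M-matrix hypotheses [12]. We are not aware of an earlier example in which KO is slower than K.

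Let $\Gamma_{m,n}$ be the worst ratio of the asymptotic iteration counts of KO and K on slowly converging systems, as defined in (3.1). Our main result (Theorem 3.2) is
$$\max\{1,\,d\,e^{-4n/m}\}\cot^2\frac\pi m\ \le\ \Gamma_{m,n}\ \le\ (n-2)\cot^2\frac\pi m ,$$
where $d$ is the largest odd integer not exceeding $n-2$.

The paper is arranged as follows. In Section 2, we find the exact worst-case rate of KO. The comparison with the K method is proved in Section 3. Section 4 evaluates both methods on a system with three unknowns, and Section 5 contains the conclusions.

## 2. Convergence Rate of the KO Method

### 2.1. Kaczmarz Method and KO Method

Neither method is affected by row scaling, so we take $\|a_j\|=1$. Row indices are read modulo $m$. As in [2], we assume that $a_{j-1}$ and $a_j$ are never parallel, and that no step is skipped. We write $R(A^T)$ for the row space, $\sigma_{\min}(A)$ for the smallest nonzero singular value, and $\rho(\cdot)$ for the spectral radius. Put
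$$\lambda=\sigma_{\min}^2(A),\qquad \alpha=\frac\lambda m=\frac1{\kappa^2},\qquad \theta=\frac{2\pi}m,\qquad c=\cos\theta,\qquad s=\sin\theta,$$
$$\tau=\tan^2\frac\pi m=\frac{1-c}{1+c},\qquad q=\frac{1-\alpha\tau}{1+\alpha\tau}.$$

The KO method obtains $x^{(1)}$ from $x^{(0)}$ by a K step on row 1. For $k\ge2$ it sets
$$x^{(k)}=x^{(k-1)}+\frac{b_k-\langle a_k,x^{(k-1)}\rangle}{\|w^{(k)}\|^2}\,w^{(k)},\qquad w^{(k)}=a_k-\langle a_{k-1},a_k\rangle a_{k-1}.$$
Let $\tilde x$ be the solution nearest to $x^{(0)}$. Then $e^{(k)}=x^{(k)}-\tilde x$ lies in $R(A^T)$, and we regard all operators as acting on this space. Let $P_j=I-a_ja_j^T$, and let $Q_j$ be the orthogonal projector onto
$$V_j=R(A^T)\cap\{a_{j-1},a_j\}^\perp .$$

**Lemma 2.1** ([2, 6]). *The KO errors satisfy $e^{(k)}=Q_ke^{(k-1)}$ for $k\ge2$.*

*Proof.* By induction, $e^{(k-1)}\perp a_{k-1}$. Since $w^{(k)}\perp a_{k-1}$ and $\langle a_k,w^{(k)}\rangle=\|w^{(k)}\|^2$, we get $e^{(k)}\in V_k$. The step lies in the span of $a_{k-1}$ and $a_k$, so it is orthogonal to $V_k$. ∎

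The asymptotic convergence factors per sweep of $m$ steps are therefore
$$\rho_K=\rho(G_K),\quad G_K=P_m\cdots P_1,\qquad\qquad \rho_{KO}=\rho(G_{KO}),\quad G_{KO}=Q_m\cdots Q_1 .$$
Both are less than 1, because these products preserve the norm only of vectors orthogonal to every row. If $\operatorname{rank}A\le2$, then $\rho_{KO}=0$. Otherwise $\alpha\le1/3$, because $\|A\|_F^2=m$.

We will use the following consequence of Berger's power inequality.

**Lemma 2.2** ([13]). *Let $\mathcal T$ be an operator on a complex Hilbert space with $|\langle\mathcal Tv,v\rangle|\le t$ for all unit vectors $v$. Then $\|\mathcal T^k\|\le2t^k$ for all $k\ge0$.*

### 2.2. The Sharp Rate

Let $\mathcal H$ be the direct sum of $m$ copies of the complexification of $R(A^T)$. Let $Z$ be the cyclic shift, $(Zv)_j=v_{j-1}$. On the subspace $\mathcal V=V_1\oplus\dots\oplus V_m$, also complexified, define $(\mathcal Tv)_j=Q_jv_{j-1}$.

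The next lemma is a version of the discrete Wirtinger inequality [14] adapted to KO. Numerical ranges of products of projections were used for a related purpose in [15].

**Lemma 2.3.** *Let $\operatorname{rank}A\ge3$, and assume that $m\ge7$ or $\alpha\le1/6$. Then $|\langle\mathcal Tv,v\rangle|\le q$ for every unit vector $v\in\mathcal V$.*

*Proof.* Put $z=\langle\mathcal Tv,v\rangle=\langle Zv,v\rangle$ and $t=|z|$. Let
$$\mathcal N=\{u\in\mathcal H:\ u_j\perp a_j\text{ for all }j\}.$$
Both $v_j$ and $v_{j+1}$ are orthogonal to $a_j$, so both $v$ and $Z^{-1}v$ belong to $\mathcal N$.

A unit eigenvector $y$ of $Z$ has the form $y_j=\zeta^{-j}y_0$, with $\zeta^m=1$ and $\|y_0\|^2=1/m$. Hence
$$\operatorname{dist}(y,\mathcal N)^2=\|Ay_0\|^2\ge\alpha. \tag{2.1}$$
In particular, $v$ is not an eigenvector of $Z$, and so $t<1$. The vectors $v$ and $(Z^{-1}v-\bar zv)/\sqrt{1-t^2}$ form an orthonormal pair in $\mathcal N$.

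Let $\gamma=\cos(\pi/m)$. Choose an $m$th root of unity $\zeta$ such that $t':=\operatorname{Re}(\bar\zeta z)\in[\gamma t,t]$. Let $p$ be the squared norm of the component of $v$ in the $\zeta$-eigenspace of $Z$. Every other eigenvalue $\zeta'$ has $\operatorname{Re}(\bar\zeta\zeta')\le c$. Thus $t'\le p+(1-p)c$, that is,
$$p\ge\frac{t'-c}{1-c}. \tag{2.2}$$
If $p>0$, take for $y$ the normalized component. Bessel's inequality for the orthonormal pair, together with (2.1), gives
$$1-\alpha\ \ge\ p\Big(1+\frac{|\zeta-z|^2}{1-t^2}\Big)=\frac{2p(1-t')}{1-t^2}.$$
This also holds when $p=0$. Combining it with (2.2), we obtain
$$2(t'-c)(1-t')\le(1-\alpha)(1-c)(1-t^2). \tag{2.3}$$

Put $t_0=2\gamma^2/(1+\gamma)$, and suppose that $t\ge t_0$. Then $t+t'\ge2\gamma^2=1+c$, so
$$(t'-c)(1-t')-(t-c)(1-t)=(t-t')(t+t'-1-c)\ge0 .$$
We may therefore replace $t'$ by $t$ in (2.3). This gives $2(t-c)\le(1-\alpha)(1-c)(1+t)$, which is equivalent to $t\le q$. In all cases, then, $t\le\max\{q,t_0\}$.

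Finally, $\tau=(1-\gamma^2)/\gamma^2$, so $q\ge t_0$ is equivalent to
$$\frac1\alpha\ \ge\ \frac{1+\gamma}{1+2\gamma}\Big(2+\frac1\gamma+\frac1{\gamma^2}\Big).$$
The right side decreases in $\gamma$. It equals 6 at $\gamma=1/2$, and it is less than 3 at $\gamma=0.9<\cos(\pi/7)$. Since $\gamma\ge1/2$ and $\alpha\le1/3$, either hypothesis gives $q\ge t_0$. ∎

**Theorem 2.1.** *Let $\operatorname{rank}A\ge3$, and assume that $m\ge7$ or $\alpha\le1/6$. Then the KO errors satisfy*
$$\|e^{(k)}\|\le2q^{\,k-2}\|e^{(2)}\|\quad(k\ge2),\qquad\qquad \ln\frac1{\rho_{KO}}\ge m\ln\frac1q\ge2\lambda\tau. \tag{2.4}$$
*For every $m\ge3$ and $\alpha\in(0,1/3]$, the matrix with rows*
$$a_j=\big(\sqrt{1-\alpha}\,\cos j\theta,\ \sqrt{1-\alpha}\,\sin j\theta,\ \sqrt\alpha\big)^T \tag{2.5}$$
*has $\sigma_{\min}^2(A)/m=\alpha$, and for it $\|e^{(k)}\|=q^{\,k-2}\|e^{(2)}\|$ for every $x^{(0)}$.*

*Proof.* Let $v\in\mathcal V$ have $e^{(2)}$ in position 2 and zeros elsewhere. By Lemma 2.1, $\|\mathcal T^{k-2}v\|=\|e^{(k)}\|$. Lemmas 2.2 and 2.3 give the first inequality in (2.4). As $x^{(0)}$ varies, $e^{(2)}$ ranges over $V_2$, so $\rho_{KO}\le q^m$. Also $\ln(1/q)=2\operatorname{artanh}(\alpha\tau)\ge2\alpha\tau$.

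For (2.5), we have $A^TA/m=\operatorname{diag}\big(\frac{1-\alpha}2,\frac{1-\alpha}2,\alpha\big)$. With $\gamma=\cos(\pi/m)$, the line $V_j$ is spanned by
$$v_j=\big(\sqrt\alpha\cos(j-\tfrac12)\theta,\ \sqrt\alpha\sin(j-\tfrac12)\theta,\ -\gamma\sqrt{1-\alpha}\big)^T .$$
Here $\|v_j\|^2=\gamma^2+\alpha(1-\gamma^2)$ and $\langle v_{j-1},v_j\rangle=\gamma^2-\alpha(1-\gamma^2)$. Hence $Q_jv_{j-1}=qv_j$. ∎

**Remark 1.** Since $I-Q_j\succeq a_ja_j^T$, the general bound for products of projections recorded in [11, Eq. (8)] gives $\rho_{KO}\le(1+\lambda/(m-1)^2)^{-1/2}$. For large $m$, Theorem 2.1 improves this exponent by a factor approaching $4\pi^2$, and (2.5) shows that no further improvement is possible.

**Example 2.1.** Before normalization, let the rows be
$$(1,0,0),\qquad(0,1,0),\qquad(1,1,1),\qquad(1,1,-2).$$
After two K steps the error is a multiple of $(0,0,1)^T$, and after three it is a multiple of the fourth row. So the K method reaches the exact solution in four steps.

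The lines $V_1,\dots,V_4$ have directions $(0,2,1)$, $(0,0,1)$, $(1,0,-1)$ and $(1,-1,0)$. Therefore
$$\rho_{KO}=\frac1{\sqrt5}\cdot\frac1{\sqrt2}\cdot\frac12\cdot\frac2{\sqrt{10}}=\frac1{10},$$
and KO does not terminate unless $e^{(2)}=0$.

## 3. Comparison with the Kaczmarz Method

As the tolerance tends to zero, the ratio of the worst-case iteration counts of KO and K tends to
$$S(A)=\frac{\ln\rho_K}{\ln\rho_{KO}}.$$
We set $S(A)=0$ if $\rho_{KO}=0$. By Example 2.1, $S(A)$ can be infinite when the K method is very fast. KO is intended for systems on which the K method is slow, so we define
$$\Gamma_{m,n}=\lim_{\delta\downarrow0}\ \sup\{S(A):\ A\in\mathbb R^{m\times n},\ \rho_K>1-\delta\}. \tag{3.1}$$

### 3.1. A Bound for All Systems

The next lemma uses the Cauchy–Schwarz argument behind the quantum union bound [16], applied here to the trace of a Cayley transform.

**Lemma 3.1.** *Let $r=\operatorname{rank}A$, and let $\mu_1,\dots,\mu_r$ be the eigenvalues of $G_K$. Then*
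$$\frac1\lambda\ \le\ \sum_{i=1}^r\operatorname{Re}\frac{1+\mu_i}{1-\mu_i}\ \le\ r\,\frac{1+\rho_K}{1-\rho_K}.$$

*Proof.* Put $C=(I+G_K)(I-G_K)^{-1}$. Given $y\in R(A^T)$, run one sweep from $u=(I-G_K)^{-1}y$, and write its $j$th step as $-t_ja_j$. Then $y=u-G_Ku=A^Tt$. By Pythagoras' theorem,
$$\langle Cy,y\rangle=\|u\|^2-\|G_Ku\|^2=\|t\|^2\ge0.$$
If $y$ is a unit right singular vector for $\sigma_{\min}(A)$, then $1=\langle t,Ay\rangle\le\sqrt\lambda\,\|t\|$. Extending this $y$ to an orthonormal basis gives $\operatorname{tr}C\ge1/\lambda$, which is the first inequality. The second holds term by term. ∎

**Theorem 3.1.** *For every system (1.1) with $m\ge7$,*
$$\ln\frac1{\rho_{KO}}\ \ge\ \frac2n\,\tan^2\frac\pi m\cdot\frac{1-\rho_K}{1+\rho_K}.$$

*Proof.* If $\operatorname{rank}A\le2$, the left side is infinite. Otherwise combine (2.4) with Lemma 3.1. ∎

### 3.2. The Worst-Case Slowdown

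The slow systems are perturbations of a regular polygon. Put
$$u_j=(\cos j\theta,\sin j\theta)^T,\qquad u_j^\perp=(-\sin j\theta,\cos j\theta)^T.$$
Let $H\in\mathbb R^{m\times d}$ have rows $h_j^T$. Assume that its columns are linearly independent and orthogonal to the sequences $(\cos j\theta)_j$ and $(\sin j\theta)_j$. For $\varepsilon>0$, let $A_\varepsilon$ be the matrix of rank $d+2$ obtained by normalizing the rows $(u_j^T,\varepsilon h_j^T)$.

From now on, $Z$ denotes the cyclic shift on $\mathbb R^m$, so that $(Zf)_j=f_{j-1}$. Define the circulant matrices
$$C_K=(I-cZ)^{-1}(I-2cZ+Z^2),\qquad C_{KO}=s^{-2}(I-cZ^T)(I-2cZ+Z^2).$$

**Lemma 3.2.** *As $\varepsilon\to0$, the following statements hold for $A_\varepsilon$.*

1. *Two eigenvalues of $G_K$ stay in a disc $|z|\le\rho_0<1$. The other $d$ have the form $1-\varepsilon^2\mu+o(\varepsilon^2)$, where $\mu$ runs through the eigenvalues of $H^TC_KH$.*
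2. *The nonzero eigenvalues of $G_{KO}$ have the form $1-\varepsilon^2\mu+o(\varepsilon^2)$, where $\mu$ runs through the eigenvalues of $H^TC_{KO}H$.*

*Proof.* Write vectors as $(\varepsilon y,\xi)$, with $y\in\mathbb R^2$ and $\xi\in\mathbb R^d$, and put $f=H\xi$.

(1) With $t=\langle u_j,y\rangle+f_j$, the projector $P_j$ acts by
$$y\mapsto y-tu_j+O(\varepsilon^2),\qquad \xi\mapsto\xi-\varepsilon^2th_j+O(\varepsilon^4).$$
Consider the limiting recursion
$$y_0=y,\qquad t_j=\langle u_j,y_{j-1}\rangle+f_j,\qquad y_j=y_{j-1}-t_ju_j .$$
Define matrices by $y_m=G_0y+F_1\xi$ and $\sum_jt_jh_j=F_2y+F_3\xi$. Here $G_0$ is the K sweep for the rows $u_j$, so $\rho(G_0)<1$. In the coordinates $(y,\xi)$,
$$G_K=\begin{pmatrix}G_0+O(\varepsilon^2)&F_1+O(\varepsilon^2)\\-\varepsilon^2F_2+O(\varepsilon^4)&I-\varepsilon^2F_3+O(\varepsilon^4)\end{pmatrix}.$$
Two eigenvalues tend to those of $G_0$. Moreover, locally uniformly in $\mu$,
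$$\varepsilon^{-2d}\det\big((1-\varepsilon^2\mu)I-G_K\big)\ \longrightarrow\ \det(I-G_0)\det(M-\mu I),$$
where $M=F_3+F_2(I-G_0)^{-1}F_1$. By Hurwitz's theorem, it remains to show that $M=H^TC_KH$.

By definition, $M\xi=\sum_jt_jh_j$, evaluated on the periodic orbit $y_m=y_0$. On this orbit write $y_j=-f_ju_j+g_ju_j^\perp$. Since $u_{j-1}=cu_j-su_j^\perp$ and $u_{j-1}^\perp=su_j+cu_j^\perp$, the recursion becomes
$$g_j=sf_{j-1}+cg_{j-1},\qquad t_j=f_j-cf_{j-1}+sg_{j-1}.$$
Eliminating $g$, we find
$$(t_j)_j=(I-cZ)f+s^2Z^2(I-cZ)^{-1}f=C_Kf,$$
as required.

(2) We have $V_j=\{(\varepsilon Y_j\xi,\xi):\xi\in\mathbb R^d\}$, where $Y_j\xi$ is the solution $y$ of $\langle u_{j-1},y\rangle=-f_{j-1}$ and $\langle u_j,y\rangle=-f_j$. In the coordinate $\xi$, the map $Q_j:V_{j-1}\to V_j$ has the matrix
$$(I+\varepsilon^2Y_j^TY_j)^{-1}(I+\varepsilon^2Y_j^TY_{j-1})=I-\varepsilon^2Y_j^T(Y_j-Y_{j-1})+O(\varepsilon^4).$$
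The range of $G_{KO}$ lies in $V_m$. Its restriction to $V_m$ is $I-\varepsilon^2M'+O(\varepsilon^4)$, where $M'=\sum_jY_j^T(Y_j-Y_{j-1})$.

Solving the two equations for $Y_j\xi$ gives
$$\langle Y_j\xi,u_{j-1}^\perp\rangle=-\frac{f_j-cf_{j-1}}s,\qquad (Y_j-Y_{j-1})\xi=-\frac{f_j-2cf_{j-1}+f_{j-2}}s\,u_{j-1}^\perp .$$
Hence, for all $\xi$ and $\xi'$,
$$\langle\xi',M'\xi\rangle=s^{-2}\big\langle(I-cZ)H\xi',\,(I-2cZ+Z^2)H\xi\big\rangle,$$
and so $M'=H^TC_{KO}H$. ∎

We will choose $H$ so that all eigenvalues of $H^TC_KH$ coincide, while one eigenvalue of $H^TC_{KO}H$ is very small. For this we need a basis that triangularizes a given bilinear form, and whose vectors all point close to one direction. Triangular Toeplitz forms built from a polynomial with roots on the unit circle also occur in the theory of Stokes matrices [17]. We give a direct proof.

**Lemma 3.3.** *Let $d=2\ell+1$ and $\beta_1,\dots,\beta_\ell\in(0,\pi/2]$. Put*
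$$B=\operatorname{diag}(1,B_1,\dots,B_\ell),\qquad B_k=\begin{pmatrix}1&-\cot\beta_k\\ \cot\beta_k&1\end{pmatrix}.$$
*There is a matrix $T\in\mathbb R^{d\times d}$ with unit columns such that $T^TBT$ is lower triangular with unit diagonal, and every entry in the first row of $T$ equals $\sqrt{p_0}$, where*
$$\ln\frac1{p_0}\le\frac4\pi\sum_{k=1}^\ell\frac{\beta_k}{2k-1}. \tag{3.2}$$

*Proof.* Put $\varphi_0=0$ and
$$\varphi_{\pm k}=\pm\frac{(2k-1)\pi+2\beta_k}d\qquad(1\le k\le\ell).$$
These angles increase with the index, lie in $(-\pi,\pi)$, and sum to zero. Define
$$z_k=e^{\mathrm i\varphi_k},\qquad \Phi(z)=\prod_{k=-\ell}^\ell(z-z_k),\qquad \chi_k=\frac1{z_k\Phi'(z_k)}.$$
Lagrange interpolation of $z^{l-1}$ gives the first identity below. The partial fraction expansion of $1/\Phi$, evaluated at $0$ where $\Phi(0)=-1$, gives the second:
$$\sum_k\chi_kz_k^{\,l}=0\quad(1\le l\le d-1),\qquad\qquad\sum_k\chi_k=1. \tag{3.3}$$

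Next, $z_k-z_l=2\mathrm i\,e^{\mathrm i(\varphi_k+\varphi_l)/2}\sin\frac{\varphi_k-\varphi_l}2$, and the sine is negative for exactly $\ell-k$ indices $l$. Therefore
$$z_k\Phi'(z_k)=(-1)^ke^{\mathrm id\varphi_k/2}\,|\Phi'(z_k)|.$$
It follows that $\chi_0=p_0:=1/\Phi'(1)>0$. For $k\ge1$ it follows that
$$\chi_k=\overline{\chi_{-k}}=p_k(1+\mathrm i\cot\beta_k),\qquad p_k:=\frac{\sin\beta_k}{|\Phi'(z_k)|}>0 .$$

Identify $\mathbb R^d$ with $\mathbb R\oplus\mathbb C^\ell$, so that $B_k$ is multiplication by $1+\mathrm i\cot\beta_k$. Let the $j$th column of $T$ be
$$T_j=\big(\sqrt{p_0},\ \sqrt{2p_1}\,z_1^j,\ \dots,\ \sqrt{2p_\ell}\,z_\ell^j\big),\qquad 1\le j\le d .$$
Then $\|T_j\|^2=\sum_k\chi_k$ and $\langle T_i,BT_j\rangle=\sum_k\chi_kz_k^{\,j-i}$. By (3.3), the columns are unit vectors, and $T^TBT$ is lower triangular with unit diagonal.

It remains to prove (3.2). With $\psi_k=(2k-1)\pi/(2d)$, we have
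$$\frac1{p_0}=\prod_{k=1}^\ell4\sin^2\Big(\psi_k+\frac{\beta_k}d\Big),\qquad\qquad\prod_{k=1}^\ell4\sin^2\psi_k=1 .$$
The second product is the value of $(z^d+1)/(z+1)$ at $z=1$. By concavity of $\ln\sin$,
$$\ln\frac1{p_0}\le\frac2d\sum_{k=1}^\ell\beta_k\cot\psi_k .$$
Now use $\cot\psi_k\le1/\psi_k$. ∎

**Theorem 3.2.** *Let $m\ge n\ge3$, and let $d$ be the largest odd integer not exceeding $n-2$. Then*
$$\max\{1,\,d\,e^{-4n/m}\}\cot^2\frac\pi m\ \le\ \Gamma_{m,n}\ \le\ (n-2)\cot^2\frac\pi m .$$
*In particular, $\Gamma_{m,3}=\cot^2(\pi/m)$, and $\Gamma_{m,n}=\Theta(nm^2)$ uniformly in $m\ge n\ge3$.*

*Proof.* **Upper bound.** Take a sequence of matrices with $\rho_K\to1$ along which $S(A)\to\Gamma_{m,n}$. We may discard matrices with $\rho_{KO}=0$, since for them $S(A)=0$. Passing to a subsequence, we may assume that the rank is a constant $r$ with $3\le r\le n$. Using orthonormal coordinates in the row spaces, we may also assume that $A\in\mathbb R^{m\times r}$ and $A\to\bar A$.

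The limit of $G_K$ is the identity on the null space of $\bar A$, and has spectral radius less than 1 on $R(\bar A^T)$. Since $\rho_K\to1$, the null space is nontrivial, and so $\lambda\to0$.

Suppose first that $\operatorname{rank}\bar A\ge2$. Then at least two eigenvalues of $G_K$ stay in a disc of radius less than 1. Lemma 3.1 gives
$$\frac1\lambda\le(r-2)\frac{1+\rho_K}{1-\rho_K}+O(1),\qquad\text{hence}\qquad\ln\frac1{\rho_K}\le\big(2(r-2)+o(1)\big)\lambda .$$
Eventually $\alpha\le1/6$, so (2.4) applies and gives $S(A)\le(r-2)/\tau+o(1)$.

Suppose now that $\operatorname{rank}\bar A=1$. After changing the signs of rows, we have $\eta:=\max_j\|a_j-a_{j-1}\|\to0$. Let $v_0\in V_m$ be a complex unit eigenvector of $G_{KO}$ for an eigenvalue of modulus $\rho_{KO}$, and put $v_j=Q_jv_{j-1}$. Then
$$\sum_{j=1}^m\|v_j-v_{j-1}\|^2=1-\rho_{KO}^2 .$$
Since $v_j\perp a_j-a_{j-1}$, it follows that
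$$|\langle v_0,a_j-a_{j-1}\rangle|\le\eta\|v_0-v_j\|\le\eta\sqrt{m(1-\rho_{KO}^2)} .$$
Summing these estimates and using $v_0\perp a_0$, we get
$$\lambda\le\|Av_0\|^2\le m^4\eta^2(1-\rho_{KO}^2)\le2m^4\eta^2\ln\frac1{\rho_{KO}} .$$
By Lemma 3.1, $\ln(1/\rho_K)=O(\lambda)$. Hence $S(A)\to0$ in this case.

**Lower bound.** We use the matrices $A_\varepsilon$, with zero columns appended if necessary. On the sequence $(e^{\mathrm ij\omega})_j$, where $\omega\in\theta\mathbb Z$ and $\cos\omega\ne c$, the matrices $C_K$ and $C_{KO}$ act as multiplication by
$$\frac2{B(\omega)}\qquad\text{and}\qquad\frac2{D(\omega)B(\omega)},$$
respectively, where
$$B(\omega)=\frac{e^{\mathrm i\omega}-c}{\cos\omega-c}=1-\mathrm i\,\frac{\sin\omega}{c-\cos\omega},\qquad D(\omega)=\frac{s^2}{|1-ce^{\mathrm i\omega}|^2}.$$
In particular, $B(0)=1$ and $D_0:=D(0)=\cot^2(\pi/m)$. Taking for $H$ a single constant unit column, Lemma 3.2 gives $\rho_K\to1$ and $S(A_\varepsilon)\to D_0$. Thus $\Gamma_{m,n}\ge D_0$.

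Now let $d=2\ell+1\ge3$, so that $m\ge5$. For $1\le k\le\ell$, put $\omega_k=(k+1)\theta$. These frequencies lie in $[2\theta,\pi)$. Define $\beta_k\in(0,\pi/2)$ by
$$\cot\beta_k=\frac{\sin\omega_k}{c-\cos\omega_k}\ \ge\ \frac{\sin\omega_k}{1-\cos\omega_k}=\cot\frac{\omega_k}2 .$$
Then $\beta_k\le\pi(k+1)/m$. Take $B$, $T$ and $p_0$ from Lemma 3.3. By (3.2),
$$\ln\frac1{p_0}\le\frac4m\sum_{k=1}^\ell\frac{k+1}{2k-1}\le\frac{4(\ell+1)}m\le\frac{2n}m .$$
It therefore suffices to prove that $\Gamma_{m,n}\ge dp_0^2D_0$. We may assume $dp_0^2>1$, since otherwise this has already been shown. Then
$$\frac1{p_0}<\sqrt m\le\min\Big\{1+\frac m4,\ \frac m2\Big\}. \tag{3.4}$$

Let $U\in\mathbb R^{m\times d}$ have as columns the normalized constant sequence and the normalized cosine and sine sequences of frequencies $\omega_1,\dots,\omega_\ell$. With a suitable orientation of each pair,
$$C_KU=2UB^{-1},\qquad C_{KO}U=2U(DB)^{-1},$$
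where $D=\operatorname{diag}\big(D_0,D(\omega_1)I_2,\dots,D(\omega_\ell)I_2\big)$. The matrix $T$ is invertible, because $T^TBT$ is. We choose $H=UT^{-T}$, which satisfies the assumptions made before Lemma 3.2. Then
$$H^TC_KH=2(T^TBT)^{-1},\qquad H^TC_{KO}H=2(T^TDBT)^{-1}.$$
Every eigenvalue of the first matrix equals 2. By Lemma 3.2,
$$\rho_K=1-2\varepsilon^2+o(\varepsilon^2). \tag{3.5}$$

We next locate a large eigenvalue of $T^TDBT$. Since $m\ge5$, we have $c>0.3$. The norm of the $k$th $2\times2$ block of $DB$ is
$$\frac{s^2}{|1-ce^{\mathrm i\omega_k}|\,(c-\cos\omega_k)},$$
which is largest at the frequency $2\theta$. There
$$|1-ce^{2\mathrm i\theta}|^2=(1-c)(1+3c+4c^2),\qquad c-\cos2\theta=(1-c)(1+2c).$$
Using $D_0=s^2/(1-c)^2$ and $\sqrt{1-c}\le\sqrt2\,\pi/m$, we see that each of these blocks has norm at most
$$D_0\,\frac{\sqrt{1-c}}{(1+2c)\sqrt{1+3c+4c^2}}\ \le\ \frac{2D_0}m .$$
The matrix $T$ without its first row has squared Frobenius norm $d(1-p_0)$. Consequently, with $\mathbf 1$ the all-ones vector,
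$$T^TDBT=p_0D_0\,\mathbf 1\mathbf 1^T+E,\qquad \|E\|\le\frac2m\,d(1-p_0)D_0 .$$

The first term is symmetric, with the simple eigenvalue $\Lambda=dp_0D_0$ and all other eigenvalues zero. By (3.4), $\|E\|<\Lambda/2$. The Bauer–Fike theorem and continuity of eigenvalues show that $T^TDBT$ has exactly one eigenvalue $\nu$ with $|\nu-\Lambda|\le\|E\|$. It is real, because the matrix is real. By (3.4) again, $2/m\le p_0$, and so
$$\nu\ \ge\ dD_0\Big(p_0-\frac2m(1-p_0)\Big)\ \ge\ dp_0^2D_0 .$$
Lemma 3.2 now gives $\rho_{KO}\ge1-2\varepsilon^2/\nu+o(\varepsilon^2)$. Together with (3.5), this yields $\liminf_{\varepsilon\to0}S(A_\varepsilon)\ge\nu\ge dp_0^2D_0$. ∎

**Remark 2.** If $n/m\to0$, and either $n$ is odd or $n\to\infty$, then
$$\Gamma_{m,n}\sim\frac{(n-2)m^2}{\pi^2}.$$
For square systems, $\Gamma_{m,m}=\Theta(m^3)$. The matrices $A_\varepsilon$ also show that the bound of Theorem 3.1 is sharp up to an absolute constant.

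**Remark 3.** In the matrices $A_\varepsilon$, the angle between consecutive rows tends to $2\pi/m$. So each KO step gains about $m^2/(4\pi^2)$ times as much as a K step from the same point. This gain does not persist. The K iterate stays at a distance from the next hyperplane and keeps taking long steps. The KO iterate is confined to the vertices of a polygon, and consecutive vertices are close together.

## 4. Numerical Examples

The values in this section come from closed formulas, not from simulation.

**Example 4.1.** Consider the system (2.5), which has three unknowns. By Theorem 2.1, the KO factor per step is exactly $q$.

For the K method, let $\Omega$ be the rotation through $\theta$ about the third axis. Then $a_j=\Omega^ja_0$ and $G_K=(P_0\Omega^{-1})^m$. The determinant formula for a rank-one update gives
$$\det(zI-P_0\Omega^{-1})=z\big[\alpha(z^2-2cz+1)+(1-\alpha)(z-1)(z-c)\big].$$
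The K factor per step is thus the larger modulus of the two roots of the bracket. Table 1 lists the asymptotic number of steps (IT) needed to reduce the error by a factor of 10.

| $m$ | IT of K | IT of KO | $S(A)$ | $\cot^2(\pi/m)$ |
|---|---|---|---|---|
| 10 | $1.15\times10^6$ | $1.09\times10^7$ | $9.47$ | $9.47$ |
| 100 | $1.15\times10^6$ | $1.17\times10^9$ | $1.01\times10^3$ | $1.01\times10^3$ |
| 1000 | $1.02\times10^6$ | $1.17\times10^{11}$ | $1.14\times10^5$ | $1.01\times10^5$ |

*Table 1. The K and KO methods for (2.5) with $\alpha=10^{-6}$. For fixed $m$, the ratio $S(A)$ tends to the last column as $\alpha\to0$.*

In this example the slowdown appears at every accuracy. As $\alpha\to0$, each sweep matrix has one simple eigenvalue tending to 1, and its other eigenvalues stay in a disc of radius less than 1. The spectral projector of the dominant eigenvalue tends to the orthogonal projector onto the third axis.

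Start from the error $(0,0,1)^T$, and fix any tolerance $\delta\in(0,1)$. Each method then needs $(1+o(1))\ln\delta/\ln\rho$ sweeps, where $\rho$ is its convergence factor per sweep. So the ratio of the actual iteration counts tends to $\cot^2(\pi/m)$, which exceeds 1 for every $m\ge5$.

## 5. Conclusions

The one-step advantage of oblique projection does not imply faster convergence under the cyclic rule. For $m\ge7$, the exact worst-case factor of KO per step is $(\kappa^2-\tan^2\frac\pi m)/(\kappa^2+\tan^2\frac\pi m)$. On a slowly converging system, KO can need of order $nm^2$ times as many iterations as the Kaczmarz method, and this order cannot be exceeded.

We have determined $\Gamma_{m,n}$ exactly for $n=3$, and asymptotically in the ranges of Remark 2. Its exact value for $n\ge4$ remains open, as does its leading constant for fixed even $n$ and for $n$ comparable to $m$.

## References

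[1] S. Kaczmarz, Angenäherte Auflösung von Systemen linearer Gleichungen, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937) 355–357.

[2] W. Li, Q. Wang, W. Bao, L. Liu, On Kaczmarz method with oblique projection for solving large overdetermined linear systems, arXiv:2106.13368 (2021).

[3] D. Needell, R. Ward, Two-subspace projection method for coherent overdetermined systems, J. Fourier Anal. Appl. 19 (2013) 256–269.

[4] F. Wang, W. Li, W. Bao, L. Liu, Greedy randomized and maximal weighted residual Kaczmarz methods with oblique projection, arXiv:2106.13606 (2021).

[5] S. He, Z. Wang, Q.-L. Dong, Inertial randomized Kaczmarz algorithms for solving coherent linear systems, arXiv:2306.08185 (2023).

[6] Y. Su, D. Han, Y. Zeng, J. Xie, On greedy multi-step inertial randomized Kaczmarz method for solving linear systems, arXiv:2308.00467 (2023).

[7] C. Badea, S. Grivaux, V. Müller, The rate of convergence in the method of alternating projections, St. Petersburg Math. J. 23 (2012) 413–434.

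[8] P. Oswald, W. Zhou, Convergence analysis for Kaczmarz-type methods in a Hilbert space framework, Linear Algebra Appl. 478 (2015) 131–161.

[9] R. Yu, J. Diakonikolas, Tight convergence bounds for the classical Kaczmarz method, arXiv:2609.32034 (2026).

[10] R. Sun, Y. Ye, Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, Math. Program. 185 (2021) 487–520.

[11] Y. Kwon, Cost comparisons for random and deterministic scans in component-wise Markov chains, arXiv:2610.01121 (2026).

[12] M. Benzi, A. Frommer, R. Nabben, D. B. Szyld, Algebraic theory of multiplicative Schwarz methods, Numer. Math. 89 (2001) 605–639.

[13] C. Pearcy, An elementary proof of the power inequality for the numerical radius, Michigan Math. J. 13 (1966) 289–291.

[14] K. Fan, O. Taussky, J. Todd, Discrete analogs of inequalities of Wirtinger, Monatsh. Math. 59 (1955) 73–90.

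[15] H. Jeong, M. Kong, D. Needell, W. Swartworth, R. Ward, Nearly optimal bounds for cyclic forgetting, in: Advances in Neural Information Processing Systems 36, 2023.

[16] R. O'Donnell, R. Venkateswaran, The quantum union bound made easy, in: Symposium on Simplicity in Algorithms, SIAM, 2022.

[17] S. Balnojan, C. Hertling, Conjectures on spectral numbers for upper triangular matrices and for singularities, Math. Phys. Anal. Geom. 23 (2020).
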